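# Optimal calibration design with many wavelengths: a small pilot and two standards under the linear mixture model

Claude

*Autonomous unpublished manuscript*

Calibration mixtures are commonly chosen so that their components vary widely and are uncorrelated. This paper determines the best choice when the number of wavelengths, $p$, is large. We consider linear predictors under the linear mixture model with white Gaussian noise of known level. All $k$ concentrations can be set freely within a convex region. The future samples lie in this region and have known second moments.

For $n$ calibration measurements we prove a finite-sample lower bound on the mean squared error of prediction, in the worst case over rotations of the pure spectra. It holds for every sequential design and every regression method. When $k^2/n$ and $k^3/p$ are small, a two-stage procedure with no knowledge of the spectra attains the bound within a factor $1+O\{(k^2/n+k^3/p)^{1/4}\}$, uniformly over all spectra and all ratios $p/n$. It spends all but a small fraction of its measurements on replicates of just two mixtures. In contrast, as $n$ and $p/n$ tend to infinity with $k$ fixed, the best design chosen in advance loses a factor of exactly $k$ in the worst case. Finally, for a cubic region and large $p$, every two-stage procedure loses a factor of order at least $k/\sqrt n$, so the requirement of about $k^2$ measurements cannot be removed.

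**KEYWORDS:** calibration design; prediction error; net analyte signal; Elfving's theorem; sequential design

## 1. INTRODUCTION

In spectroscopic calibration a few spectra are used to estimate a regression vector with many co-ordinates. Nadler and Coifman [1] showed that the noise accumulated over these co-ordinates can dominate the prediction error of classical least squares (CLS) and partial least squares (PLS). Their main remedy is to reduce the number of variables. In passing they also read a design rule from their CLS expansion: the calibration concentrations should have large variances and small correlations.

That remark raises a question. If the error is dominated by the dimension, which mixtures should be measured, and how much does the choice matter? When $p$ is fixed and $n$ is large, a nonsingular design affects only a correction of order $1/n$. When $p$ is comparable to $n$ or larger, it affects the leading term.

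In the chemometrics literature, calibration design has been studied by error propagation [2], and orthogonal multilevel designs are widely recommended [3]. Optimal designs are known for univariate calibration [4,5] and for standard addition [6]. The statistical theory rests on the theorems of Elfving [7] and of Kiefer and Wolfowitz [8]. It includes multiresponse experiments [9] and a link between Bayesian designs and penalized least squares [10]. In models of fixed dimension, a design that depends on unknown parameters [11] can be approached in two stages [12].

Work on high-dimensional prediction has developed separately. There are now risk bounds for latent factor regression [13], optimal spectral filters [14,15] and minimax rates under measurement error [16]. All of these take the training samples to be independent draws from the population to be predicted. The closest results known to us in which the samples are chosen come from machine learning. Adaptive allocation can beat static allocation in linear bandits [17]. In multi-task representation learning, source tasks are usefully sampled according to the coefficients that express the target task through them [18,19]. These works treat different losses and give guarantees up to constant or logarithmic factors.

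In this paper we find the smallest prediction error over all designs and all regression methods, including its leading constant, under the assumptions of Section 2. The optimal design is far from uncorrelated. Apart from a small pilot, it consists of two mixtures measured repeatedly, however many components there are. The pilot may be much too small to estimate the spectra consistently. It suffices because the two mixtures depend on the spectra only through their inner products. We also find the exact worst-case price of fixing the design in advance, and the order of the sample size that two stages require.

Section 2 sets up the design problem. Section 3 gives the optimal error and a procedure that attains it. Section 4 treats the limits of fixed and two-stage designs. Section 5 gives numerical examples and Section 6 a summary. All proofs are in the Appendix.

## 2. CALIBRATION DESIGN UNDER THE LINEAR MIXTURE MODEL

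### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|w\|_\Sigma^2=w^T\Sigma w$. The first co-ordinate vector is $e_1$. For a symmetric matrix, $[\,\cdot\,]_+$ replaces the negative eigenvalues by zero. The letters $K$ and $\kappa$ denote positive absolute constants.

### 2.2. The design problem

A mixture with concentration vector $u\in\mathbb R^k$ gives the spectrum

$$x=Vu+\sigma\xi,\qquad \xi\sim N(0,I_p),\tag{1}$$

with independent noise in every measurement. The columns $v_1,\dots,v_k$ of $V$ are the unknown pure spectra, $p\ge k$, and $G=V^TV$ is their Gram matrix. The first component is the analyte. The noise level $\sigma>0$ is known.

The mixtures that can be prepared form a compact convex set $\mathcal U$ that spans $\mathbb R^k$. Convexity means that feasible mixtures can be blended. Future samples come from a distribution on $\mathcal U$ with known nonsingular second moment matrix $\Sigma$.

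A *procedure* chooses $u_1,\dots,u_n\in\mathcal U$, measures their spectra and returns a regression vector $r$. Each choice may depend on earlier spectra and on auxiliary randomness, and $r$ may be any measurable function of the data. A design is *fixed* if no choice depends on a spectrum. It is *two-stage* if it consists of a fixed first batch and a second batch chosen after the first has been measured.

As in [1], the analyte in a new spectrum is predicted by $r\cdot x$. The mean squared error of prediction is

$$\mathrm{MSEP}(V)=E\{\|e_1-V^Tr\|_\Sigma^2+\sigma^2\|r\|^2\},\tag{2}$$

where the expectation is over the calibration experiment.

### 2.3. The Elfving norm

For $a\in\mathbb R^k$ define

$$|a|=\min\{\alpha_++\alpha_-:\ a=\alpha_+u_+-\alpha_-u_-,\ \alpha_\pm\ge0,\ u_\pm\in\mathcal U\}.\tag{3}$$

This is the norm whose unit ball is the convex hull of $\mathcal U\cup-\mathcal U$ [7]. By duality,

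$$|a|=\max_{c\ne0}\frac{c\cdot a}{\max_{u\in\mathcal U}|c\cdot u|}.\tag{4}$$

A *moment matrix* is a matrix $C=E\{uu^T\}$ for some distribution on $\mathcal U$. The moment matrix of a fixed design is $E\{n^{-1}\sum_iu_iu_i^T\}$. By (4), $|a|^2\le a^TC^{-1}a$ for every nonsingular moment matrix.

The Kiefer–Wolfowitz theorem [8] states that the moment matrix $C_D$ of largest determinant, called D-optimal, satisfies $u^TC_D^{-1}u\le k$ on $\mathcal U$. Hence

$$a^TC_D^{-1}a\le k|a|^2.\tag{5}$$

We call minimizers $u_+,u_-$ in (3) the *two standards* for $a$. Given $N\ge2$ measurements, replicate $u_\pm$ exactly $\lceil(N-1)\alpha_\pm/|a|\rceil$ times. This uses at most $N$ measurements. The mean spectra $\bar x_\pm$ then give

$$z=\alpha_+\bar x_+-\alpha_-\bar x_-=Va+\sigma s\zeta,\qquad s^2\le\frac{|a|^2}{N-1},\quad\zeta\sim N(0,I_p).\tag{6}$$

For $a=0$ we put $z=0$.

**Example 1**

For $\mathcal U=[-1,1]^k$, which describes coded concentration levels, $|a|=\max_j|a_j|$. For $\mathcal U=[0,1]^k$, write $a=a^+-a^-$ in positive and negative parts. Then $|a|=\max_ja_j^++\max_ja_j^-$, and the two standards are proportional to $a^+$ and $a^-$.

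## 3. THE SMALLEST ATTAINABLE PREDICTION ERROR

### 3.1. A lower bound for all designs

The central quantity is the value of a convex problem in $k$ variables:

$$R(G)=\min_{a\in\mathbb R^k}\Big\{\|e_1-Ga\|_\Sigma^2+\sigma^2a^TGa+\frac{\sigma^4p}{n}|a|^2\Big\}.\tag{7}$$

The first two terms are the error of the regression vector $Va$. The third is the cost of obtaining $Va$ from noisy measurements.

**Theorem 1**

*Let $G$ be positive definite. For every $n$ and every procedure, even one that knows $G$,*

$$\sup_{V:\,V^TV=G}\mathrm{MSEP}(V)\ge\Big(1-\frac kp\Big)R(G).\tag{8}$$

*For a fixed design with nonsingular moment matrix $C$, the same bound holds with $|a|^2$ replaced by $a^TC^{-1}a$ in (7).*

The supremum is over rotations of the spectra. The theorem thus describes what is possible without prior knowledge of their shape.

### 3.2. Two standards

**Theorem 2**

*Let $n\ge2$ and let $a^*$ minimize (7). Use all $n$ measurements on the two standards for $a^*$, and take $r=z$ as in (6). Then for every $V$ with Gram matrix $G$,*

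$$\mathrm{MSEP}(V)\le\frac n{n-1}\Big(1+\frac{\operatorname{tr}(\Sigma G)}{p\sigma^2}\Big)R(G).\tag{9}$$

The ratio $\operatorname{tr}(\Sigma G)/(p\sigma^2)$ is the mean signal-to-noise ratio per wavelength. When it is small, $k\ll p$ and $n$ is large, (8) and (9) match. This is so even if there are more components than measurements.

To interpret the standards, let $v_1^\perp$ be the net analyte signal, the part of $v_1$ orthogonal to the other spectra. Write $v_1^\perp=Vb$ with $b_1=1$.

**Corollary 1**

*Fix $\mathcal U$, $\Sigma$ and a positive definite $G$. If $\sigma\to0$ and $\sigma^4p/n\to0$, then $a^*\to b/\|v_1^\perp\|^2$ and*

$$R(G)=(1+o(1))\,\frac{\sigma^2}{\|v_1^\perp\|^2}\Big(1+\frac{\sigma^2p}{n}\,\frac{|b|^2}{\|v_1^\perp\|^2}\Big).\tag{10}$$

*For the fixed-design bound of Theorem 1, $|b|^2$ is replaced by $b^TC^{-1}b$.*

In this limit, a weighted difference of the spectra of the two standards is the net analyte signal. The correction in (10) is linear in $p/n$, whereas the one found in [1] for CLS and PLS is quadratic. That high-dimensional shrinkage bias can be corrected is known in related settings [20]. What (10) adds is the smallest coefficient that any design can give to the remaining term.

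### 3.3. Unknown spectra

Theorem 2 has two defects. It needs $G$, and it is poor when the signals are strong, since the noise in $z$ then makes the predictor sensitive to the interferents. A small pilot removes both.

Put

$$\varepsilon=\Big(\frac{k^2}n+\frac{k^3}p\Big)^{1/4},\qquad m=\lceil\varepsilon n\rceil.$$

By Carathéodory's theorem, $(C_D+\Sigma)/2$ is the moment matrix of a distribution with at most $k(k+1)/2+1$ atoms. The *pilot design* replicates an atom of weight $w$ exactly $\lceil mw/2\rceil$ times. For small $\varepsilon$ it uses at most $m$ measurements, and its matrix $M=\sum_iu_iu_i^T$ satisfies

$$M\succeq\frac m4(C_D+\Sigma).\tag{11}$$

The procedure has four steps.

1. Run the pilot design three times. Let $\hat V_1,\hat V_2,\hat V_3$ be the three least squares estimates of $V$, and put
$$\hat G=M^{-1/2}\big[M^{1/2}\hat V_1^T\hat V_1M^{1/2}-p\sigma^2I\big]_+M^{-1/2}.$$
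2. Let $\hat a$ minimize the convex function
$$\hat F(a)=\|e_1-\hat V_2^T\hat V_1a\|_\Sigma^2+\sigma^2a^T\hat Ga+\frac{\sigma^4p}n|a|^2.$$
3. Use the remaining $n-3m$ measurements on the two standards for $\hat a$, and form $z$ as in (6).
4. Return the vector $r$ that minimizes $\|e_1-\hat V_3^Tr\|_\Sigma^2+\sigma^2\|r\|^2$ over the span of $z$ and the columns of $\hat V_1$.

**Theorem 3**

*There are absolute constants $\kappa,K$ such that, whenever $\varepsilon\le\kappa$, this two-stage procedure satisfies*

$$\mathrm{MSEP}(V)\le(1+K\varepsilon)\,R(V^TV)\qquad\text{for every }V\in\mathbb R^{p\times k}.\tag{12}$$

The error in (12) is relative, and the constants do not depend on $\mathcal U$, $\Sigma$, $\sigma$ or $V$. The spectra may be arbitrarily strong, weak or collinear, and $p/n$ is unrestricted.

Since $k/p\le\varepsilon$, Theorems 1 and 3 together identify the minimax error for each positive definite $G$ as $(1+O(\varepsilon))R(G)$. In this regime neither advance knowledge of $G$ nor further stages can improve the leading term.

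## 4. THE COST OF PLANNING IN ADVANCE

### 4.1. Fixed designs

**Theorem 4**

*Fix $k$, $\mathcal U$ and $\Sigma$, and let $n\to\infty$ and $p/n\to\infty$. Then*

$$\inf\ \sup_V\frac{\mathrm{MSEP}(V)}{R(V^TV)}\longrightarrow k,\tag{13}$$

*where the infimum is over all fixed designs and all regression methods. The limit is attained by designs whose moment matrices tend to $C_D$.*

The factor is the same for every feasible region. It multiplies the whole mean squared error, including the part due to noise in the new spectrum.

### 4.2. The sample size needed by two stages

**Theorem 5**

*Let $k\ge3$ and $\mathcal U=[-1,1]^k$, with future samples uniform on the vertices. For every $n$ and all sufficiently large $p$, every two-stage procedure satisfies*

$$\sup_V\frac{\mathrm{MSEP}(V)}{R(V^TV)}\ge\kappa\,\frac{k}{\sqrt n},\tag{14}$$

*where $\kappa>0$ is an absolute constant.*

For this region and large $p$, the transition for two-stage designs therefore occurs at $n$ of order $k^2$. The worst-case ratio tends to one if $n/k^2\to\infty$, and to infinity if $n/k^2\to0$.

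### 4.3. Implications

#### 4.3.1. Uncorrelated designs

On $[-1,1]^k$ the D-optimal moment matrix is the identity. It belongs to the orthogonal two-level designs, which have the largest variances and no correlations. Theorem 4 therefore justifies the rule of [1] as the best worst-case choice among fixed designs. It also shows that a second stage can lower the error by a further factor of up to $k$, at the price of a nearly singular design.

#### 4.3.2. Feature selection

Projection onto a fixed set of orthonormal features preserves model (1). The results then apply to the compressed spectra, with $p$ replaced by the number of features. In the last term of (7), compression lowers $p$ and design lowers the coefficient of $p$, so the two remedies can be combined. Theorem 1 does not contradict the gains from wavelets reported in [1], because those gains use the smoothness of the spectra.

## 5. NUMERICAL EXAMPLES

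Table I evaluates the design coefficient in (10) for two systems on $\mathcal U=[0,1]^k$. The entries are computed from the formulae and are not simulations.

The first system is the two-component example of [1]. Its spectra have unit norm and $\|v_1^\perp\|=0.4933$, so $b=(1,-0.870)$. The second has $k=10$, and $b$ has five entries equal to $1$ and five equal to $-1$.

Let $\mathbf 1$ be the vector of ones. Independent uniform concentrations have $C=I/12+\mathbf{11}^T/4$. For even $k$, the uniform distribution on the vertices with $k/2$ or $k/2+1$ ones is D-optimal, with $C_D=(k+2)(I+\mathbf{11}^T)/\{4(k+1)\}$.

**Table I.** The design coefficient in Equation (10)

| Design | $k=2$ | $k=10$ |
|---|---|---|
| Independent uniform concentrations | 21.0 | 120 |
| D-optimal | 5.25 | 36.7 |
| Two standards | 3.50 | 4 |

As far as this term is concerned, one optimally placed measurement is worth six random ones in the first system and thirty in the second.

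## 6. SUMMARY AND DISCUSSION

Under the model of Section 2, with $n\gg k^2$ and $p\gg k^3$, the smallest worst-case prediction error is given by (7). A small pilot followed by replicates of two mixtures attains it without knowledge of the spectra. For fixed $k$ and large $n$ and $p/n$, any design fixed in advance loses a factor of about $k$ or more for some spectra.

The analysis assumes that every component can be controlled, that Beer's law is exact and that all errors are independent instrument noise. Replication does not reduce preparation errors, and two standards alone cannot reveal nonlinearity. We have not optimized the constants or the exponent $1/4$, and we make no claim about the performance of the two-stage procedure at small $n$. We also do not know whether the condition $p\gg k^3$ is needed, or how far additional stages can lower the threshold $k^2$.

## APPENDIX

Replace $u$ by $\Sigma^{-1/2}u$, $V$ by $V\Sigma^{1/2}/\sigma$, $x$ by $x/\sigma$, $r$ by $\sigma r$ and $a$ by $\sigma^2\Sigma^{-1/2}a$. This reduces the problem to $\sigma=1$ and $\Sigma=I$, with $e=\Sigma^{1/2}e_1$ in place of $e_1$. We use these units except in A.2. Put $\gamma=p/n$ and

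$$L(r)=\|e-V^Tr\|^2+\|r\|^2,\qquad F(a)=\|e-Ga\|^2+a^TGa+\gamma|a|^2.$$

Then $\mathrm{MSEP}=E\,L(r)$ and $R=\min F$. Since $I$ is now a moment matrix, $|a|\le\|a\|$.

### A.1. Proof of Theorem 1

The proof combines rotational symmetry with the information inequality, an idea that goes back to Stein [21].

We may assume that the supremum in (8) is finite. Draw a uniformly distributed orthogonal matrix $O$, show the procedure $Ox_i$ instead of $x_i$, and multiply its output by $O^T$. The error of the new procedure is the average of the original errors over all $V$ with Gram matrix $G$. It is thus enough to bound the new error.

For the new procedure, rotating $V$ rotates the law of $r$ and leaves the law of the design unchanged. Let $P$ be the projection onto the column space of $V$. The reflection $2P-I$ fixes $V$, so it fixes $E_Vr$. Hence $E_Vr=Va$, with the same $a$ for all rotations of $V$. Jensen's inequality gives

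$$E\,L(r)\ge\|e-Ga\|^2+a^TGa+E\|(I-P)r\|^2.\tag{15}$$

Fix $c\in\mathbb R^k$ and a unit vector $w$ with $Pw=0$. Put $y=VG^{-1}c$ and $V_t=\exp\{t(wy^T-yw^T)\}V$. This is a curve of rotations of $V$, with derivative $wc^T$ at $t=0$. The likelihood ratio of $V_t$ to $V$ is

$$\exp\sum_i\Big\{\xi_i\cdot(V_t-V)u_i-\tfrac12\|(V_t-V)u_i\|^2\Big\}.$$

The $u_i$ are bounded, so by dominated convergence this ratio is differentiable in $L^2$ at $t=0$. Its derivative is $S=\sum_i(w\cdot\xi_i)(c\cdot u_i)$. Each $u_i$ is chosen before $\xi_i$ is drawn, and therefore $ES^2=n\,c^T\bar Cc$, where $\bar C=E\{n^{-1}\sum_iu_iu_i^T\}$.

Differentiating $E_{V_t}(w\cdot r)=w\cdot V_ta$ gives $E\{(w\cdot r)S\}=c\cdot a$. Apply the Cauchy–Schwarz inequality and sum over $p-k$ orthonormal choices of $w$:

$$\frac{p-k}n(c\cdot a)^2\le c^T\bar Cc\;E\|(I-P)r\|^2.\tag{16}$$

Since $c^T\bar Cc\le\max_{\mathcal U}(c\cdot u)^2$, Equation (4) yields $E\|(I-P)r\|^2\ge(1-k/p)\gamma|a|^2$. With (15) this proves (8). For a fixed design $\bar C=C$, and we take $c=C^{-1}a$ in (16). ∎

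### A.2. Proofs of Theorem 2 and Corollary 1

Inserting (6) into (2) gives

$$\mathrm{MSEP}=\|e_1-Ga^*\|_\Sigma^2+\sigma^2a^{*T}Ga^*+\sigma^2s^2\{p\sigma^2+\operatorname{tr}(\Sigma G)\}.$$

The bound $s^2\le|a^*|^2/(n-1)$ proves (9).

For the corollary, $a_0=b/\|v_1^\perp\|^2$ satisfies $Ga_0=e_1$. The objective in (7) at $a_0$ equals the expression in (10) without the factor $1+o(1)$, and it tends to zero. Hence $Ga^*\to e_1$, so $a^*\to a_0$. The last two terms of (7) at $a^*$ are then $1+o(1)$ times their values at $a_0$, which gives the matching lower bound. The same argument applies with $a^TC^{-1}a$ in place of $|a|^2$. ∎

### A.3. Proof of Theorem 3

#### A.3.1. Preliminary bounds

For a nonnegative random variable, $X\lesssim t$ means that $(EX^q)^{1/q}\le K_qt$ for every $q\ge1$, with $K_q$ depending only on $q$. We write $\theta$ for any variable with $\theta\lesssim\varepsilon$ that does not depend on the arguments $a$ or $r$. By Hölder's inequality, a product of finitely many factors $1+\theta$ is again of this form.

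For a $j\times l$ standard Gaussian matrix $N$ with $j\ge l$, all singular values lie within $\sqrt l+t$ of $\sqrt j$ with probability at least $1-2e^{-t^2/2}$ [22]. Thus $\|N\|\lesssim\sqrt j$ and $\|N^TN-jI\|\lesssim\sqrt{jl}$.

We have $\hat V_j=V+\Delta_j$, where $\Delta_j=N_jM^{-1/2}$ and the $N_j$ are independent standard Gaussian matrices. Put $\Lambda=4kn/m$, so that $1\le\Lambda\le4k/\varepsilon$. By (5) and (11),

$$p\,a^TM^{-1}a\le\Lambda\gamma|a|^2,\qquad\|M^{-1}\|\le4/m.\tag{17}$$

Let $Q$ have $k$ orthonormal columns whose span contains the columns of $V$. Put

$$B=Q^TV,\quad Z=Q^T\Delta_1,\quad B_1=B+Z,\quad\Delta_\perp=(I-QQ^T)\Delta_1.$$

For $t\in\mathbb R^k$ and $\rho\ge0$, define

$$H(t,\rho)=(\|e-B^Tt\|^2+\|t\|^2+\rho^2)^{1/2}.$$

Then $F(a)=H(Ba,\sqrt\gamma|a|)^2$ and $L(r)=H(Q^Tr,\|(I-QQ^T)r\|)^2$. The triangle inequality gives

$$H(t+h,\rho')\le H(t,\rho)+\|h\|+\|B^Th\|+\max(\rho'-\rho,0).\tag{18}$$

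We will compare $F$, $\hat F$ and $L$ with the intermediate function $F_1(a)=H(B_1a,\sqrt\gamma|a|)^2$.

#### A.3.2. Cancelling an error in the signal space

A small error $w\in\mathbb R^k$ may be amplified by $B^T$, whose norm is unrestricted. The following correction prevents this. Put

$$h(w)=(I+B_1B_1^T)^{-1}w,\qquad d(w)=B_1^Th(w).$$

Then $w-B_1d=h$, and both $\|h\|$ and $\|d\|$ are at most $\|w\|$. Also $B^Th=d-Z^Th$. Therefore

$$\|h\|+\|B^Th\|+\|\Delta_\perp d\|+\sqrt\gamma|d|\le T\|w\|,\tag{19}$$

where $T=2+2\|\Delta_1\|+\sqrt\gamma\lesssim1+\sqrt{p/m}$.

By (17), $\|Za\|\le\|Q^TN_1\|\sqrt{\Lambda/p}\,\sqrt\gamma|a|$. Moreover

$$T\|Q^TN_1\|\sqrt{\Lambda/p}\lesssim\frac k{\sqrt{\varepsilon p}}+\frac k{\varepsilon\sqrt n}\le2\varepsilon.$$

Consequently

$$T\|Za\|\le\theta\sqrt\gamma|a|\qquad\text{for all }a.\tag{20}$$

Take $w=Za^*$ and $a'=a^*-d(w)$. Then $B_1a'=Ba^*+h(w)$ and $|a'|\le|a^*|+|d(w)|$. Equations (18)–(20), together with $\gamma|a^*|^2\le R$, give

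$$\min F_1\le(1+\theta)R.\tag{21}$$

#### A.3.3. The choice of standards

Let $\nu=\|N_1^T(I-QQ^T)N_1-pI\|$, so that $\nu\lesssim\sqrt{pk}$. The matrix inside the brackets defining $\hat G$ differs from the positive semidefinite matrix $M^{1/2}B_1^TB_1M^{1/2}$ by at most $\nu$ in norm. Taking its positive part changes it by at most another $\nu$. By (17),

$$\big|a^T\hat Ga-\|B_1a\|^2\big|\le\frac{2\Lambda\nu}p\,\gamma|a|^2\le\theta\gamma|a|^2,\tag{22}$$

because $\Lambda\nu/p\lesssim k^{3/2}/(\varepsilon\sqrt p)\le\varepsilon$. It follows that

$$\|\hat V_1a\|^2\le a^T\hat Ga+p\,a^TM^{-1}a\le\Lambda(1+\theta)\min\{\hat F(a),F_1(a)\}.$$

Next, $\hat V_2^T\hat V_1a=B^TB_1a+\Delta_2^T\hat V_1a$. The matrix $\Delta_2$ is independent of $\hat V_1$, so the norm of $\Delta_2^T$ on the column space of $\hat V_1$ is $\lesssim\sqrt{k/m}$. Since $\sqrt{\Lambda k/m}\le2k/(\varepsilon\sqrt n)\le2\varepsilon$, we obtain

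$$\|\Delta_2^T\hat V_1a\|\le\theta\min\{\hat F(a),F_1(a)\}^{1/2}.$$

With (22), this shows that $\hat F\le(1+\theta)F_1$ and $F_1\le(1+\theta)\hat F$ everywhere. As $\hat a$ minimizes $\hat F$, (21) gives

$$F_1(\hat a)\le(1+\theta)R.\tag{23}$$

#### A.3.4. The regression vector

Write $z=V\hat a+s\zeta$, with $\zeta$ independent of the pilots and $s^2\le|\hat a|^2/(n-3m-1)$. Then

$$s\|\zeta\|\le(1+\theta)\sqrt\gamma|\hat a|,\qquad Ts\|Q^T\zeta\|\le\theta\sqrt\gamma|\hat a|,$$

where the second bound uses $T\sqrt{k/p}\lesssim\varepsilon$.

Put $w=Z\hat a-sQ^T\zeta$ and $r^\circ=z+\hat V_1d(w)$. This vector lies in the subspace used in step 4, and

$$Q^Tr^\circ=B_1\hat a-h(w),\qquad\|(I-QQ^T)r^\circ\|\le s\|\zeta\|+\|\Delta_\perp d(w)\|.$$

Equations (18)–(20) give $L(r^\circ)\le(1+\theta)F_1(\hat a)$.

That subspace has dimension at most $k+1$ and is independent of $\Delta_3$. The norm $\delta$ of $\Delta_3^T$ on it therefore satisfies $\delta\lesssim\sqrt{k/m}\le\varepsilon$. Let $\hat L$ be the criterion of step 4. On the subspace,

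$$\big|\hat L(r)^{1/2}-L(r)^{1/2}\big|\le\delta\|r\|\le\delta\min\{\hat L(r),L(r)\}^{1/2}.$$

The returned vector thus satisfies

$$L(r)\le(1+\delta)^4L(r^\circ).\tag{24}$$

With (23), $L(r)\le(1+\theta)R$. No exceptional event has been discarded, so taking expectations proves (12). ∎

### A.4. Proof of Theorem 4

*Lower bound.* Take any sequence of fixed designs. The set of moment matrices is compact, so we may pass to a subsequence along which $C_n\to C$. Fix $0<k'<k$. We claim that there are vectors $a_0,c$ with

$$(c\cdot a_0)^2>k'|a_0|^2\,c^TCc.\tag{25}$$

If $C$ is nonsingular, the mean of $u^TC^{-1}u$ under a distribution with moment matrix $C$ is $k$. Choose $a_0\in\mathcal U$ with $a_0^TC^{-1}a_0\ge k$, and put $c=C^{-1}a_0$. If $C$ is singular, take $c\neq0$ in its kernel and any $a_0$ with $c\cdot a_0\ne0$.

Condition (25) is open and is unchanged by the sign of $a_0$, so we may assume $e\cdot a_0>0$. The matrix

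$$G_0=\frac{ee^T}{e\cdot a_0}+I-\frac{a_0a_0^T}{\|a_0\|^2}$$

is positive definite, and $G_0a_0=e$. Put $\lambda=\gamma^{3/4}$ and $G=\lambda G_0$. Then

$$R(G)\le F(a_0/\lambda)=\gamma^{-1/2}(|a_0|^2+o(1)).$$

Let $w=G_0^{-1}c$. For every $a$ we have $c\cdot a_0=w\cdot(e-Ga)+\lambda\,c\cdot a$. By (15), (16) and the Cauchy–Schwarz inequality,

$$\sup_{V^TV=G}\mathrm{MSEP}(V)\ge\frac{(c\cdot a_0)^2}{\|w\|^2+\lambda^2n\,c^TC_nc/(p-k)}=\gamma^{-1/2}\frac{(c\cdot a_0)^2}{c^TCc+o(1)}.$$

By (25) the ratio to $R(G)$ is eventually larger than $k'$. Now let $k'\uparrow k$.

*Upper bound.* Round a finitely supported D-optimal design to two batches of sizes $n-\lceil\sqrt n\rceil$ and $\lceil\sqrt n\rceil$. Call the resulting estimates $\hat V_1$ and $\hat V_3$, and apply step 4 on the column space of $\hat V_1$.

The first batch has $M\succeq(1-o(1))nC_D$. In the notation of A.3, take $w=Za^*$ and $r^\circ=\hat V_1(a^*-d(w))$. Then $Q^Tr^\circ=Ba^*+h(w)$. Equation (5) gives

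$$\|\Delta_\perp a^*\|\le(\sqrt k+o(1))\sqrt\gamma|a^*|,$$

and $T\|w\|$ is of order $(p^{-1/2}+n^{-1/2})\sqrt\gamma|a^*|$. These estimates hold in every $L^q$, uniformly in $V$.

By (18) and (19), $L(r^\circ)\le(k+o(1))R$ in the same sense. Finally (24) holds with $\delta\to0$ in every $L^q$, which completes the proof. ∎

### A.5. Proof of Theorem 5

We hide a chain of directions, as in lower bounds for optimization [23]. We then use mutual information to limit the alignment of the second batch with the last direction, as in [24].

*The prior.* Let $\ell=\lfloor(k-1)/2\rfloor$. Let $s_1,s_2$ be independent random sign vectors supported on two disjoint blocks of $\ell$ interferents. Let $A$ be the $3\times k$ matrix with rows $e_1^T$, $s_1^T/\ell$ and $s_2^T/\ell$. Put

$$J=\begin{pmatrix}2&1&0\\1&2&1\\0&1&2\end{pmatrix},\qquad g^2=\frac{\gamma\ell^2}{\sqrt n},\qquad\Gamma=gJ.$$

Let $V=WA$, where the $p$ rows of $W$ are independent $N(0,\Gamma/p)$ vectors, independent of the signs. With $f=(1,0,0)^T$ and $D=AA^T=\operatorname{diag}(1,1/\ell,1/\ell)$,

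$$L(r)=\|f-W^Tr\|_D^2+\|r\|^2.$$

It suffices to bound from below the ratio of the prior means of $\mathrm{MSEP}$ and $R$.

*The benchmark.* The vector $t=(3,-2,1)^T/(4g)$ satisfies $\Gamma t=f$. Take $a=t_1e_1+t_2s_1+t_3s_2$, so that $Aa=t$ and $|a|=3/(4g)$. Gaussian fourth moments give $E\|f-W^TWt\|^2\le6/p$. Hence, for large $p$,

$$E\,R\le\frac6p+\frac3{4g}+\frac{9\gamma}{16g^2}\le\frac{\sqrt n}{\ell^2}.\tag{26}$$

*The error of any procedure.* Let $\tilde C=n^{-1}\sum_i(Au_i)(Au_i)^T$. Given the signs and all the data, the rows of $W$ are Gaussian with covariance $(p\Gamma^{-1}+n\tilde C)^{-1}$. Let $\bar W$ be the conditional mean of $W$. Since $(\Gamma^{-1}+\tilde C/\gamma)^{-1}\succeq\Gamma-\Gamma\tilde C\Gamma/\gamma$,

$$E\,\bar W^T\bar W=\Gamma-E(\Gamma^{-1}+\tilde C/\gamma)^{-1}\preceq\Gamma(E\tilde C)\Gamma/\gamma.$$

Take $w=(1,-2,3)^T$. Then $\Gamma w=(0,0,4g)^T$, $w^TD^{-1}w\le14\ell$ and $1=w\cdot(f-\bar W^Tr)+(\bar Ww)\cdot r$. The Jensen and Cauchy–Schwarz inequalities give

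$$E\,L(r)\ge E\{\|f-\bar W^Tr\|_D^2+\|r\|^2\}\ge\frac1{14\ell+16g^2E\tilde C_{33}/\gamma}.\tag{27}$$

*Information in the first stage.* Let $\mathcal I$ be the mutual information between $s_2$ and the first-stage data, including all auxiliary randomness. Let $U$ be the first-stage design matrix and write $Y=UA^T=(y_1,y_2,y_3)$. Given $U$ and the signs, the $p$ columns of the first-stage data matrix are independent $N(0,I+Y\Gamma Y^T/p)$ vectors.

Replacing $y_3$ by zero gives a reference law that does not involve $s_2$. The covariance changes by

$$\Delta=\frac gp(y_2y_3^T+y_3y_2^T+2y_3y_3^T).$$

For covariances $S_0,S_1\succeq I$ with difference $\Delta$, the sum of the two Gaussian Kullback–Leibler divergences is $\frac12\operatorname{tr}(\Delta S_0^{-1}\Delta S_1^{-1})$. This is at most $\frac12\|\Delta\|_F^2$, in the Frobenius norm.

The matrix $U$ is independent of the signs and has entries in $[-1,1]$, so $E\|y_j\|^4\le3n^2/\ell^2$ for $j=2,3$. Conditioning on $s_1$, which is independent of $s_2$, can only increase $\mathcal I$. Thus

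$$\mathcal I\le\frac p2E\|\Delta\|_F^2\le\frac{24g^2n^2}{p\ell^2}=24\sqrt n.$$

Every design point in either batch is a function of the first-stage data. For a fixed $u\in[-1,1]^k$, the sum $s_2\cdot u$ is sub-Gaussian with variance parameter $\ell$, so $E\exp\{(s_2\cdot u)^2/(4\ell)\}\le\sqrt2$. The Donsker–Varadhan inequality then gives $E(s_2\cdot u_i)^2\le4\ell(\mathcal I+1/2)$ for every $i$. Hence $E\tilde C_{33}\le98\sqrt n/\ell$.

Equation (27) now gives $E\,L(r)\ge1/(1582\,\ell)$. Dividing by (26) and using $\ell\ge k/4$ proves (14). ∎
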